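# How to look for a change in an $\mathcal X$-armed bandit and waste no pulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent playing a non-stationary $\mathcal X$-armed bandit has to notice when the reward function changes. For functions in a Matérn ball and a change of $\mathcal L_2$-size $\Delta$, uniform sampling needs at least of order $\Delta^{-2-d/(2\alpha+d)}$ pulls. We ask how many are needed when the pulls are chosen as well as possible. If the old function is known, the answer is of order $\Delta^{-2}\log(1/\Delta)$, and we find the exact constant. It is attained by a simple rule: stay with a random arm while its running mean is more than one standard error away from the old value. If the pulls must be planned in advance, the answer is of order $\Delta^{-2}\log^2(1/\Delta)$, again with the exact constant. The latter order is also optimal when both functions are unknown. Smoothness and dimension affect only the constants.

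## 1 Introduction

In an $\mathcal X$-armed bandit an agent repeatedly picks a point of a continuous set and receives a noisy value of a reward function. When that function can change abruptly, a common design sets some pulls aside for a change detector and restarts learning after an alarm [2, 3]. Avanesov [1] does this for Matérn reward functions. He measures a change in the $\mathcal L_2$-norm and looks for it by comparing two regressions fitted to uniformly drawn arms. The sample size of this detector governs how his regret bound and his spacing assumption depend on the size of the change.

The agent, however, chooses its own arms. We ask whether uniform sampling is a good way to look for an $\mathcal L_2$-change, and what the best way is.

For passive observations, $\mathcal L_2$-detection is classical. The rates are due to Ingster (see [4], and [6] for uniform random design) and the exact constants to Ermakov [5]. Choosing the design does not improve the rate of *estimation* over Hölder balls [7], but it does help to detect sparse vectors [8]. Spreading effort over unknown signal heights is Levin's investment strategy [9, 10]. Versions of it appear in the search for a biased coin [11] and in testing with conditional samples [12]. That idea already leads to $\Delta^{-2}$ pulls up to logarithms in our problem. Our contribution is the correct logarithms, the constants and the matching lower bounds.

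Formally, let $\mathcal X=[0,1]^d$ and let $k$ be the Matérn kernel with smoothness $\alpha>0$ and a fixed lengthscale. We write $\|\cdot\|$ for the $\mathcal L_2$-norm and $\|\cdot\|_k$ for the RKHS norm. A pull of $X_t$ returns
$$y_t=f(X_t)+\varepsilon_t,\qquad \varepsilon_t\overset{\text{iid}}\sim\mathcal N(0,1).$$
The function $f$ equals $f_1$ before the suspected change and $f_2$ after it. With $g=f_2-f_1$, the agent has to tell $g=0$ from $\|g\|\ge\Delta$. The agent may randomize, and the functions are fixed beforehand. We fix $F>0$ and study three protocols.

- *Sequential.* The function $f_1$ is known and subtracted, so $y_t=g(X_t)+\varepsilon_t$, and $\|g\|_k\le F$. Each of at most $n$ pulls may depend on the past.
- *Batch.* The same, except that $X_1,\dots,X_n$ are drawn, from any joint law, before any reward is seen.
- *Two-sample.* Both functions are unknown and $\|f_1\|_k,\|f_2\|_k\le F$. The agent makes at most $n$ sequential pulls of $f_1$ and then at most $n$ of $f_2$. This is the detection problem of [1] with the design set free.

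Our contribution is the following.

- We find the number of pulls needed in the sequential protocol, including the constant. We deduce the minimax delay for a change at an unknown time.
- We find the number needed in the batch protocol, including the constant. Feedback turns out to be worth exactly one logarithm.
- We find the order of the number needed in the two-sample protocol, and its constant up to a factor $(1+\frac d{2\alpha+d})^2$.
- As a tool, we bound the time that a stopped Brownian motion spends at a given number of standard errors from zero (Lemma D.1).

Section 2 describes the procedures, Section 3 states the results, and Section 4 lists open questions. The proofs are in the appendices.

## 2 The proposed strategy

### 2.1 Background: the height of a smooth change

A change of size $\Delta$ may be low and wide, or tall and narrow. Smoothness limits only how tall it needs to be. Put
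$$s=\alpha+\frac d2,\qquad H=C_0\Delta^{\alpha/s},\qquad M=\frac{H^2}{\Delta^2},\qquad \ell=\frac{2d}{2\alpha+d}\log\frac1\Delta ,$$
so that $\log M=\ell+O(1)$. By Lemma E.1, for a suitable $C_0$, every $g$ with $\|g\|_k\le 2F$ and $\|g\|\ge\Delta$ satisfies
$$\int_{\mathcal X}\min\{g^2,H^2\}\ge\Delta^2. \tag{2.1}$$
Our procedures use nothing else about $g$.

Throughout, $Z$ is a standard normal variable with density $\phi$, and
$$\kappa=\mathbb E(Z^2-1)_+=2\phi(1)=\sqrt{\frac2{\pi e}},\qquad c_*=\frac{\phi(1)}{\int_1^\infty(z^2-1)^2\phi(z)\,dz}.$$

### 2.2 Sequential detection procedure

> **Algorithm 1 (streak rule).** *Data:* $\mu>0$ and $A\ge2$. Set
> $$t_0=\Big\lceil\frac1{\ell H^2}\Big\rceil,\quad t_1=\Big\lceil\frac{A^4}{\Delta^2}\Big\rceil,\quad N=\Big\lceil\frac{\mu}{c_*t_0\Delta^2}\Big\rceil,\quad n=\Big\lceil\Big(1+\frac1A\Big)\frac{\kappa\mu\ell}{\Delta^2}\Big\rceil .$$
> 1. Play $N$ streaks. A streak draws $x\sim U[\mathcal X]$ and pulls it until the first $t\ge t_0$ at which the sum $S_t$ of its $t$ rewards satisfies $|S_t|\le\max\{\sqrt t,\ t/\sqrt{t_1}\}$.
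> 2. If the streaks are not finished after $n$ pulls in total, stop and raise an alarm.

The boundary $\sqrt t$ is the one at which the martingale $S_t^2-t$ vanishes. Without a change, a streak therefore reaches age $t\le t_1$ with probability of order $t_0/t$, and all time scales cost the same. A shift of height $h$ keeps a streak alive forever with probability proportional to $h^2$. Averaging over $x$ turns $h^2$ into the squared $\mathcal L_2$-norm. The linear part of the boundary serves to make false alarms rare.

### 2.3 Batch and two-sample procedures

> **Algorithm 2 (batch).** *Data:* $\mu>0$. For $i=1,\dots,\lceil\mu M\rceil+1$ set
> $$u_i=\sqrt{2\log(i\ell^2)},\qquad h_i^2=\Big(i-1+\frac1\ell\Big)\frac{\Delta^2}\mu,\qquad n_i=\Big\lceil\frac{(u_i+\ell^{1/4})^2}{h_i^2}\Big\rceil .$$
> 1. Draw independent $x_i\sim U[\mathcal X]$. Pull $x_i$ exactly $n_i$ times, obtaining the mean $\bar y_i$.
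> 2. Raise an alarm if $\sqrt{n_i}\,|\bar y_i|>u_i$ for some $i$.

> **Algorithm 3 (two-sample).**
> 1. Perform step 1 of Algorithm 2 on $f_1$.
> 2. On $f_2$, pull each $x_i$ exactly $\lceil n_i\ell^{-1/4}\rceil$ times, obtaining the mean $\bar y_i'$. Flag $i$ if $\sqrt{n_i}\,|\bar y_i'-\bar y_i|>\ell^{1/4}/2$.
> 3. Pull each flagged $x_i$ another $\lceil\ell n_i\rceil$ times. Let $\bar y''_i$ be the mean of these new rewards.
> 4. Raise an alarm if $\sqrt{n_i}\,|\bar y_i''-\bar y_i|>u_i\sqrt{1+1/\ell}$ for a flagged $i$. Also stop and raise an alarm if steps 2 and 3 require more than $\sum_i n_i$ pulls.

## 3 Theoretical analysis

Fix $a,b>0$ with $a+b<1$, and put
$$\lambda=\log\frac{1-a}b .$$
Let $n_{\rm seq}$, $n_{\rm batch}$ and $n_{\rm two}$ be the smallest $n$ for which the respective protocol admits a test with worst-case false alarm probability at most $a$ and worst-case miss probability at most $b$. All limits are taken as $\Delta\to0$, with the kernel, $d$, $F$, $a$ and $b$ fixed. For noise of variance $\sigma^2$, multiply the answers by $\sigma^2$.

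**Theorem 3.1.**
$$n_{\rm seq}\sim\frac{\kappa\lambda\ell}{\Delta^2}=\sqrt{\frac2{\pi e}}\cdot\frac{2d}{2\alpha+d}\cdot\log\frac{1-a}{b}\cdot\frac{\log(1/\Delta)}{\Delta^2}.$$

Now let the mean reward switch from $0$ to $g$ after an unknown time $\nu$. The agent pulls sequentially and raises an alarm at a stopping time $T$. Its delay is the supremum of $\mathbb E[T-\nu\mid T>\nu]$ over $\nu$ and over $g$ with $\|g\|_k\le F$ and $\|g\|\ge\Delta$.

**Corollary 3.1.** *Let $\gamma\Delta^2/\ell\to\infty$ and $\log(\gamma\Delta^2)=o(\ell)$. Among procedures with $\mathbb ET\ge\gamma$ in the absence of a change, the smallest delay is $(1+o(1))\,\kappa\ell/\Delta^2$.*

**Theorem 3.2.**
$$n_{\rm batch}\sim\frac{\lambda\ell^2}{\Delta^2}.$$

**Theorem 3.3.**
$$(1-o(1))\Big(\frac{2\alpha+d}{2\alpha+2d}\Big)^2\frac{\lambda\ell^2}{\Delta^2}\le n_{\rm two}\le(1+o(1))\frac{\lambda\ell^2}{\Delta^2}.$$
*If we assume only $\|f_1\|_\infty\le1$ and $\|g\|_k\le F$, the upper bound still holds and is asymptotically exact.*

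The proofs are in Appendix A. We first compare the results with what is known.

Uniform sampling needs at least of order $\Delta^{-2-d/(2\alpha+d)}$ pulls even when $f_1$ is known. So does every deterministic batch design. This is Ingster's bound, and Remark D.1 recalls its proof. Hence uniform sampling loses a power of $\Delta$, and randomly placed repetitions recover that power without any feedback.

The sample size stated in [1, Appendix C] is of order $\Delta^{-2-2/(2\alpha+d)}$. Theorem 3.3 improves on it polynomially in every dimension. For $d\ge3$ the stated size is in fact below Ingster's bound, so uniform sampling cannot achieve it. The eigenvalue exponent $2\alpha+d$ used there should be $(2\alpha+d)/d$.

Work on quickest detection with controlled sensing [13, 14] treats parametric changes as false alarms become rare, and the delay is then driven by the false alarm constraint. Corollary 3.1 covers a different regime, in which finding the change is the dominant cost.

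**Remark 3.1.** The orders of magnitude are attainable without knowing $\alpha$, $F$ or the lengthscale. Run the algorithms with $H=\log^{-2}(1/\Delta)$ and $\ell=2\log(1/\Delta)$. Then (2.1) holds for small $\Delta$, and Appendices B and C apply with this $\ell$.

## 4 Future work

Several questions remain open.

- We do not know the exact constant in Theorem 3.3 when both functions lie in the ball.
- The delay is unknown when $\log(\gamma\Delta^2)$ is of order $\ell$, so that confirming a change costs as much as finding it.
- We count pulls and prove no regret bound. Charging each pull its regret would favour good arms and may change the optimal rule.
- Our remainders decay slowly and we report no experiments. Second-order terms would show for which $\Delta$ the gain becomes visible.

## A Proofs of the main results

We use one observation for all upper bounds. Suppose a test has false alarm probability $o(1)$ and miss probability at most $e^{-\lambda'}+o(1)$, where $\lambda'>\lambda$. Choose $a'<a$ with $(1-a')e^{-\lambda'}<b$, and add an independent alarm with probability $a'$. The new test meets both requirements for small $\Delta$.

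**Proof of Theorem 3.1.** Fix $\mu>\lambda$. For large $A$, Lemma B.2 and the observation give $n_{\rm seq}\le\lceil(1+1/A)\kappa\mu\ell/\Delta^2\rceil$ for small $\Delta$. Let $A\to\infty$ and $\mu\downarrow\lambda$.

In particular $n_{\rm seq}=O(\ell/\Delta^2)$, so Lemma D.2 gives
$$b\ge(1-a)\exp\Big(-\frac{n_{\rm seq}\Delta^2}{(1-\epsilon)^3\kappa\ell}\Big)-o(1).$$
Let $\epsilon\to0$. ∎

**Proof of Corollary 3.1.** Run Algorithm 1 afresh in consecutive blocks of $n$ steps. By Lemma B.2 the mean time to a false alarm is at least $ne^{c\ell}\ge\gamma$. If $\beta$ is the worst miss probability, the delay is at most $n+n/(1-\beta)$. After division by $\kappa\ell/\Delta^2$, the limit as $\Delta\to0$ and then $A\to\infty$ is at most $\mu+\mu/(1-e^{-\mu})$. This tends to $1$ as $\mu\to0$.

For the converse we select a window as in [19]. Fix $x>0$ and put $n=\lfloor x\kappa\ell/\Delta^2\rfloor$. Without a change, some multiple $\nu$ of $n$ satisfies $\mathbb P\{T\le\nu+n\mid T>\nu\}\le2n/\gamma=o(1)$, since otherwise $\mathbb ET\le\gamma/2$.

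Given $T>\nu$, the first $\nu$ steps act as external randomization. So for each $x'\le x$, the event $\{T-\nu\le x'\kappa\ell/\Delta^2\}$ defines a sequential test of level $o(1)$. Under the prior of Lemma D.2, its miss probability is at least $e^{-x'/(1-\epsilon)^3}-o(1)$. Integrate over $x'\in[0,x]$ using Fatou's lemma. Then let $x\to\infty$ and $\epsilon\to0$. ∎

**Proof of Theorem 3.2.** The upper bound follows from Lemma C.1 and the observation.

For the lower bound use the reduction and the priors of Appendix D, with $L\sim\ell$. In a batch design, under the null, the standardized arm means $Z_i$ are independent standard normals, independent of the counts $n_i$. (For an unused arm take an auxiliary normal.) The likelihood ratio of $\Pi_y$ is (D.2). Apply Lemma D.3 to the event that no alarm is raised:
$$b+o(1)\ge(1-a)\exp\Big(-\frac{n_{\rm batch}\Delta^2}{(1-\epsilon)^3L^2}\Big).$$
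Let $\epsilon\to0$. ∎

**Proof of Theorem 3.3.** The upper bound again follows from Lemma C.1, which assumes nothing about $f_1$.

For the lower bound use Appendix D with $j=\lfloor\Delta^{-1/(\alpha+d)}\rfloor$, so that $L\sim\frac{2\alpha+d}{2\alpha+2d}\,\ell$. Let $f_1=g_\xi$, where the $\xi_i$ are independent $\mathcal N(0,\varsigma^2)$ and $\varsigma=cj^{-s}$. Let $f_2=g_{\xi+\theta}$, where $\theta=0$ under the null and $\theta\sim\Pi_y$ independently of $\xi$ under the alternative. By (D.1) and $j^s\Delta\to0$, both functions lie in the ball with probability $1-o(1)$ when $c$ is small.

The first sample has the same law under both hypotheses. Given that sample, the $\xi_i$ are independent normals with some means $\hat\xi_i$ and precisions $n_i'=n_i+\varsigma^{-2}$, however the pulls were chosen.

Reveal $\xi+\theta$ after the first sample. This can only help the agent, who can then simulate the second sample. Put
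$$Z_i=\sqrt{n_i'}\,(\xi_i+\theta_i-\hat\xi_i).$$
Under the null these are independent standard normals, independent of the first sample. The likelihood ratio is (D.2) with $n_i'$ in place of $n_i$. Moreover
$$\sum_in_i'\le n+m\varsigma^{-2}=n+O(\Delta^{-2}).$$
Lemma D.3 now gives $n_{\rm two}\ge(1-o(1))\lambda L^2/\Delta^2$, as in the previous proof.

If $f_1$ need only be bounded, take instead $j=\lfloor c\Delta^{-1/s}\rfloor$ and $\varsigma=\sqrt m\,\Delta=O(\Delta^{\alpha/s})$. Then $\|f_1\|_\infty\le1$ with probability $1-o(1)$, $m\varsigma^{-2}=\Delta^{-2}$ and $L\sim\ell$. ∎

## B Analysis of the streak rule

Let $B$ be a standard Brownian motion and $\chi(z)=z^2-1$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathcal L_2((1,\infty),\phi)$. Then $\langle1,\chi\rangle=\kappa/2$ and $c_*=\langle1,\chi\rangle/\langle\chi,\chi\rangle$. For $\psi$ in this space, $\eta\in[0,1]$ and $t\ge1$, put
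$$Q(\eta,t,\psi)=\mathbb E\Big[\psi\Big(\frac{\eta+B_t}{\sqrt t}\Big);\ \eta+B_u>\sqrt u\ \text{ for all }u\in[1,t]\Big].$$
The next lemma follows the classical treatment of square-root boundaries [15, 16].

**Lemma B.1.** *We have $t|Q(\eta,t,\psi)|\le2\langle\psi,\psi\rangle^{1/2}$. Moreover $tQ(\eta,t,\psi)\to c_*\langle\chi,\psi\rangle$ as $t\to\infty$ and $\eta\to0$.*

*Proof.* The process $e^{-v/2}(\eta+B_{e^v})$ is an Ornstein–Uhlenbeck process with generator $\psi\mapsto(\psi''-z\psi')/2$. Its law at $v=0$ has density $r_\eta(z)=e^{\eta z-\eta^2/2}$ relative to $\phi$. Let $P_v$ be its semigroup killed at $1$. Then $Q=\langle r_\eta,P_{\log t}\psi\rangle$.

The killed generator is self-adjoint with simple discrete spectrum, being equivalent to a harmonic oscillator on a half-line. The function $\chi$ vanishes at $1$, is positive on $(1,\infty)$ and has eigenvalue $-1$. By Sturm's oscillation theorem this is the top eigenvalue. So $e^vP_v$ is a contraction and converges to the orthogonal projection on $\chi$. Finally, $\langle r_\eta,r_\eta\rangle\le e$, and $r_\eta\to1$ in norm as $\eta\to0$. ∎

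**Lemma B.2.** *For small $\Delta$, Algorithm 1 has false alarm probability at most $e^{-c\ell}$, where $c=c(\mu,A)>0$. Uniformly over $g$ satisfying (2.1), its miss probability is at most $e^{-e_A(1-A^{-2})\mu}+o(1)$, where $e_A\to1$ as $A\to\infty$.*

*Proof.* Let $\tau$ be the length of an uninterrupted streak, and write $S_t=B_t+g(x)t$.

*False alarms.* Let $g=0$. Let $\Omega$ be the event that $|B_u-B_{\lfloor u\rfloor}|\le\ell$ for all $u\le t_1$. Its complement has probability at most $4t_1e^{-\ell^2/2}$, which is smaller than any power of $\Delta$.

Take an integer $t\in[t_0,t_1]$. On $\Omega\cap\{\tau>t\}$ the walk keeps its sign during $[t_0,t]$, because $\sqrt{t_0}>\ell$. If the sign is positive, then $B_u+\ell+1>\sqrt u$ for all real $u\in[t_0,t]$. With $\eta=(\ell+1)/\sqrt{t_0}\to0$, scaling and symmetry give
$$\mathbb P\{\tau>t\}\le2Q(\eta,t/t_0,1)+\mathbb P(\Omega^c). \tag{B.1}$$
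By Lemma B.1 this is at most $Ct_0/t$. For $t\ge\ell t_0$ it is at most $(c_*\kappa+o(1))t_0/t$.

The same argument with $\psi(z)=e^z$, and Cauchy–Schwarz on $\Omega^c$, gives $\mathbb E[\cosh(S_{t_1}/\sqrt{t_1});\tau>t_1]\le Ct_0/t_1$. For $t\ge t_1$, survival requires $|S_t|>t/\sqrt{t_1}$. Hence
$$\mathbb P\{\tau>t\}\le2e^{-t/t_1}\,\mathbb E\big[\cosh(S_t/\sqrt{t_1});\tau>t_1\big]\le C\frac{t_0}{t_1}e^{-t/(2t_1)}. \tag{B.2}$$

Put $\vartheta=1/(4t_1)$. Summing (B.1) and (B.2), and using $\log(t_1/t_0)\sim\ell$, we obtain
$$\mathbb E\tau\le(1+o(1))c_*\kappa t_0\ell,\qquad \mathbb E[\tau^2e^{\vartheta\tau}]\le Ct_0t_1 .$$
Since $e^x\le1+x+x^2e^x$ for $x\ge0$, Chernoff's bound for the $N$ independent streaks gives
$$\mathbb P\{\text{alarm}\}\le\exp\big(-\vartheta(n-N\mathbb E\tau)+CNt_0/t_1\big).$$
Here $Nt_0/t_1=O(1)$ and $N\mathbb E\tau\le(1+o(1))\kappa\mu\ell/\Delta^2$. The exponent is therefore at most $-(\kappa\mu/(4A^5)-o(1))\ell$.

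*Misses.* For small $h>0$ let
$$p(h)=\mathbb P\big\{B_u+hu>\max\{\sqrt u,hu/A\}\ \text{ for all }u\ge1\big\}.$$
The boundary is $\sqrt u$ until $u_*=A^2/h^2$ and linear afterwards. Starting from height $z\sqrt{u_*}$ at time $u_*$, the path stays above the line with probability $1-e^{-2(A-1)(z-1)}$. Removing the drift on $[0,u_*]$ by the Cameron–Martin formula, we get
$$p(h)=Q(0,A^2/h^2,\psi_A),\qquad \psi_A(z)=e^{Az-A^2/2}\big(1-e^{-2(A-1)(z-1)}\big).$$
By Lemma B.1, $p(h)/h^2\to c_*e_A$ as $h\to0$, where
$$e_A=A^{-2}\,\mathbb E\big[\chi(Z+A)\big(1-e^{-2(A-1)(Z+A-1)}\big);Z+A>1\big].$$
Dominated convergence gives $e_A\to1$.

Suppose $|g(x)|\ge\Delta/A$ and put $h=\min\{|g(x)|,H\}$. Then $1/\sqrt{t_1}\le h/A$, so the streak at $x$ is infinite with probability at least $p(h\sqrt{t_0})$. Also $h\sqrt{t_0}\le H\sqrt{t_0}\to0$. The remaining points contribute at most $\Delta^2/A^2$ to (2.1). Averaging over $x$,
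$$\mathbb P\{\tau=\infty\}\ge(1-o(1))\,c_*e_A(1-A^{-2})\,t_0\Delta^2 .$$
A miss requires all $N$ streaks to be finite, which proves the claim. ∎

## C Formal treatment of Algorithms 2 and 3

**Lemma C.1.** *We have $n:=\sum_in_i\sim\mu\ell^2/\Delta^2$. Both algorithms have false alarm probability $o(1)$. Uniformly over $g$ satisfying (2.1), their miss probability is at most $e^{-\mu}+o(1)$.*

*Proof.* Rounding contributes $O(M)=o(\Delta^{-2})$ to $n$, and $n_1=O(\ell^{3/2}\Delta^{-2})$. For $i\ge2$ we have $(u_i+\ell^{1/4})^2=2\log i+O(\ell^{3/4})$. Since $\sum_{i\ge2}2\log i/(i-1)\sim\ell^2$ over our range of $i$, the first claim follows.

Without a change, the final comparison in either algorithm raises an alarm with probability at most $\sum_i2e^{-u_i^2/2}=\sum_i2/(i\ell^2)=O(1/\ell)$. In Algorithm 3 the statistic of step 2 has variance at most $2\ell^{1/4}$. So an index is flagged with probability at most $2e^{-\ell^{1/4}/16}$, and steps 2 and 3 use $o(n)$ pulls on average. By Markov's inequality they exceed $n$ with probability $o(1)$.

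Under a change, put $Y=\mu\min\{g(x)^2,H^2\}/\Delta^2$ with $x$ uniform. Then $Y\le\mu M$ and $\mathbb EY\ge\mu$. At least $Y-1/\ell$ indices satisfy $i-1+1/\ell\le Y$, so
$$\sum_i\mathbb P\{|g(x_i)|\ge h_i\}\ge\mu-1/\ell .$$
By independence, some $i$ has $|g(x_i)|\ge h_i$ except with probability $e^{-\mu+1/\ell}$.

Condition on the points and fix such an $i$. Then $\sqrt{n_i}\,|g(x_i)|\ge u_i+\ell^{1/4}$. Each statistic computed at $x_i$ thus has a mean exceeding its threshold in absolute value by at least $\ell^{1/4}/2$, and variance at most $2\ell^{1/4}$. The alarm is raised with probability $1-o(1)$. ∎

## D Lower bounds

**Reduction to finitely many arms.** Fix $\epsilon\in(0,1/2)$ and a smooth $\omega:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$ with $\int\omega^2\ge1-\epsilon$. Split $\mathcal X$ into $m=j^d$ equal cubes, and let $\omega_i$ be $\omega$ rescaled to the $i$-th cube. For $\theta\in\mathbb R^m$ put $g_\theta=\sum_i\theta_i\omega_i$ and $|\theta|^2=m^{-1}\sum_i\theta_i^2$. Then
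$$\|g_\theta\|^2\ge(1-\epsilon)|\theta|^2,\qquad\|g_\theta\|_k\le Cj^s|\theta|. \tag{D.1}$$
For Sobolev norms of integer order, the second bound follows from disjointness of the supports. Interpolation extends it to order $s$, which corresponds to the RKHS norm (Appendix E).

A pull of $g_\theta$ at a point $x$ of cube $i$ can be simulated from an $\mathcal N(\theta_i,1)$ observation: multiply it by $\omega_i(x)$ and add independent $\mathcal N(0,1-\omega_i(x)^2)$ noise. It therefore suffices to treat $m$ Gaussian arms with means $\theta_i$. Let $n_i$ be the number of pulls of arm $i$.

**The priors.** Put $L=\log m$, $I=[\sqrt L,L-\sqrt L]$ and $D=\Delta/(1-\epsilon)$. For $y\in I$ put $q=e^{-y}$ and $h=D/\sqrt q$. Under $\Pi_y$ the $\theta_i$ are independent, equal to $h$ and $-h$ with probability $q/2$ each, and zero otherwise.

Since $qm\ge e^{\sqrt L}$, Chebyshev's inequality gives $(1-\epsilon)D^2\le|\theta|^2\le2D^2$ with probability $1-o(1)$, uniformly in $y$. On this event $\|g_\theta\|\ge\Delta$. Unless stated otherwise, we take $j=\lfloor c\Delta^{-1/s}\rfloor$ with $c$ small. Then $\|g_\theta\|_k\le F$ on the same event, and $L\sim\ell$.

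Put $\rho_A(z)=\cosh(Az)e^{-A^2/2}$. If $Z_i$ is the sum of the rewards of arm $i$ divided by $\sqrt{n_i}$, the likelihood ratio of $\Pi_y$ against $\theta=0$ is
$$R_y=\prod_i\big(1-q+q\,\rho_{h\sqrt{n_i}}(Z_i)\big). \tag{D.2}$$
This holds for every sampling rule. All expectations below are taken under $\theta=0$.

**Sequential designs.** Let the rewards of arm $i$ be the unit increments of a Brownian motion $B_i$, independently over $i$. Put $z_i(t)=B_i(t)/\sqrt t$. Pasting the unit pieces together in the order of the pulls gives a single Brownian motion. Itô integrals against the different $B_i$ over $[0,n_i]$ are integrals against it over disjoint sets of times. Hence they are centered and orthogonal.

The next lemma is the source of the constant $\kappa$. Its proof uses a scale-invariant auxiliary function, in the spirit of Davis [17].

**Lemma D.1.** *Let $\rho\ge0$ be even, continuous, non-decreasing on $[0,\infty)$ and of at most exponential growth. Put $\bar\rho=\mathbb E[\rho(Z)(Z^2-1)_+]/\kappa$. For every sampling rule with at most $n$ pulls and every $t^*>0$,*
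$$\sum_i\int_0^{n_i\wedge t^*}\rho(z_i(t))\,dt\le\bar\rho\,n+W,\qquad\text{where }\ \mathbb EW=0,\quad\mathbb EW^2\le C_\rho t^*n .$$
*In particular,*
$$\mathbb E\sum_i\int_0^{n_i}\rho(z_i(t))\,dt\le\bar\rho\,n. \tag{D.3}$$

*Proof.* For $z\ge1$ define
$$J(z)=\int_1^z(\bar\rho-\rho)\chi\phi,\qquad v(z)=\chi(z)\int_1^z\frac{2J}{\phi\chi^2}.$$
Set $v=0$ on $[0,1]$ and extend it evenly.

By the choice of $\bar\rho$, we have $J(1)=J(\infty)=0$. Since $\bar\rho-\rho$ is non-increasing on $[1,\infty)$, it follows that $J\ge0$, and so $v\ge0$. Near $1$ we have $J=O((z-1)^2)$, so $v$ is well defined and $v(1)=v'(1)=0$. The bound $J(z)\le\int_z^\infty\rho\chi\phi$ shows that $v$ and $v'$ grow at most exponentially.

For $z>1$,
$$\tfrac12v''-\tfrac z2v'+v=\frac{\big(\phi\chi^2(v/\chi)'\big)'}{2\phi\chi}=\bar\rho-\rho .$$
For $|z|<1$ the left side is $0$. This is at most $\bar\rho-\rho(z)$, because $\bar\rho$ is an average of $\rho$ over $|z|>1$. In particular, $v'$ is locally Lipschitz.

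Thus $V(x,t)=t\,v(x/\sqrt t)$ satisfies $V_t+\frac12V_{xx}\le\bar\rho-\rho(x/\sqrt t)$ off the curves $x=\pm\sqrt t$. Also $V(B_i(t),t)\to0$ in probability as $t\to0$. Itô's formula gives, for all $u>0$,
$$0\le V(B_i(u),u)\le\int_0^u\big(\bar\rho-\rho(z_i(t))\big)dt+\int_0^u\sqrt t\,v'(z_i(t))\,dB_i(t).$$
Take $u=n_i\wedge t^*$, sum over $i$, and let $W$ be the sum of the stochastic integrals. It is square integrable and centered. The choice $t^*=n$ gives (D.3). Finally,
$$\mathbb EW^2\le t^*\,\mathbb E\sum_i\int_0^{n_i}v'(z_i(t))^2dt\le C_\rho t^*n,$$
by (D.3) applied to a function $Ce^{C|z|}$ that dominates $v'^2$. ∎

**Lemma D.2.** *There is a prior on $\{\|g\|_k\le F,\ \|g\|\ge\Delta\}$, not depending on $n$, with the following property. Every sequential test of level $a$ with $n=O(\ell/\Delta^2)$ pulls has average miss probability at least*
$$(1-a)\exp\Big(-\frac{n\Delta^2}{(1-\epsilon)^3\kappa\ell}\Big)-o(1).$$
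*The remainder is uniform in $a$ and in the test.*

*Proof.* Mix the $\Pi_y$ with $y$ uniform on $I$. Conditioning this mixture on the admissible functions changes probabilities by $o(1)$, so we work with the mixture itself. Fix $A$ with $1+A^{-2}\le1/(1-\epsilon)$. For $y\in I$ put
$$t_y=\frac{A^2}{h^2}=\frac{A^2q}{D^2},\qquad\Lambda_i(t)=\cosh(hB_i(t))e^{-h^2t/2},\qquad\zeta_i=\Lambda_i(n_i\wedge t_y)-1 .$$
Each $\zeta_i$ is an Itô integral whose integrand is bounded by $he^{A|z_i(t)|}$. By orthogonality and (D.3),
$$\mathbb E\Big(q\sum_i\zeta_i\Big)^2=q^2\sum_i\mathbb E\zeta_i^2\le Cq^2h^2n=CqD^2n=o(1), \tag{D.4}$$
uniformly in $y$, because $q\le e^{-\sqrt L}$.

If $n_i\le t_y$, the $i$-th factor of (D.2) equals $1+q\zeta_i$. Otherwise it is at least $1-q$, and $\zeta_i+1=\rho_A(z_i(t_y))$. At most $n/t_y$ arms are of the second kind. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
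$$\log R_y\ge-q\sum_{i:\,n_i>t_y}\rho_A(z_i(t_y))+\Big[q\sum_i\zeta_i-q^2\sum_i\zeta_i^2-\frac{q^2n}{t_y}\Big].$$
By (D.4), the bracket tends to $0$ in $\mathcal L_1$, uniformly in $y$.

Now average over $y$. The substitution $t=t_y$ has $q\,|dy|=D^2A^{-2}|dt|$, and $t_y\le t^*:=A^2/D^2$. Therefore
$$\frac1{|I|}\int_I\log R_y\,dy\ge-\frac{D^2}{A^2|I|}\sum_i\int_0^{n_i\wedge t^*}\rho_A(z_i(t))\,dt-o_{\mathbb P}(1).$$
Apply Lemma D.1 with $\rho=\rho_A$. Here
$$\bar\rho=\frac{\mathbb E((Z+A)^2-1)_+}{\kappa}\le\frac{A^2+1}{\kappa}.$$
The term $D^2W/|I|$ has second moment $O(D^2n/\ell^2)=o(1)$, and $|I|\sim\ell$. By Jensen's inequality, the likelihood ratio of the mixture satisfies
$$\frac1{|I|}\int_IR_y\,dy\ge\exp\Big(-\frac{n\Delta^2}{(1-\epsilon)^3\kappa\ell}-o_{\mathbb P}(1)\Big).$$
Integrate over the event of no alarm, whose null probability is at least $1-a$. ∎

**Batch designs.** Without feedback, an arm is useless until its signal reaches the $\sqrt{2\log(1/q)}$ threshold known from sparse mixtures [4, 18].

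**Lemma D.3.** *Let $n_i\ge0$ be random real numbers with $\sum_in_i\le n=O(L^2/D^2)$. Let the $Z_i$ be independent standard normals, independent of $(n_i)$, and define $R_y$ by (D.2). Let $w$ be the probability density on $I$ proportional to $y$. Then for every event $E$,*
$$\int_I\mathbb E[R_y;E]\,w(y)\,dy\ge\mathbb P(E)\exp\Big(-\frac{D^2n}{(1-\epsilon)L^2}\Big)-o(1).$$

*Proof.* Fix $y$ and condition on the counts. Put $r_i=h^2n_i$ and $U_i=q(\rho_{\sqrt{r_i}}(Z_i)-1)$. Call arm $i$ *light* if $r_i\le2(1-\epsilon)y$, and *heavy* otherwise. We use
$$(\sqrt{1+x}-1)^2\le\min\{x^2,|x|\}\le|x|^{1+\epsilon}\qquad(x\ge-1).$$

If $r_i\le1$, then $\mathbb EU_i^2=q^2(\cosh r_i-1)\le q^2r_i$. For any other light arm,
$$\mathbb E|U_i|^{1+\epsilon}\le q^{1+\epsilon}\big(1+e^{\epsilon(1+\epsilon)r_i/2}\big)\le2q^{1+\epsilon^3}.$$
In both cases $\mathbb E(\sqrt{1+U_i}-1)^2\le2r_iq^{1+\epsilon^3}$.

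Let $R'_y$ be the product of the light factors. Squared Hellinger distance is subadditive over products, so $\mathbb E(\sqrt{R_y'}-1)^2\le2D^2nq^{\epsilon^3}$. Hence $\mathbb E|R'_y-1|=o(1)$, uniformly in $y$ and in the counts. If $N_y$ is the number of heavy arms, then $R_y\ge(1-q)^{N_y}R_y'$. Consequently
$$\mathbb E[R_y;E]\ge\mathbb E\big[e^{-(1+o(1))qN_y};E\big]-o(1).$$

Arm $i$ is heavy exactly when $2ye^{-y}<D^2n_i/(1-\epsilon)$. If this happens somewhere in $I$, let $y_i$ be the infimum of such $y$. Summing over those arms,
$$\int_I2y\,qN_y\,dy\le\sum_i2(y_i+1)e^{-y_i}\le(1+L^{-1/2})\frac{D^2n}{1-\epsilon}.$$
Since $\int_I2y\,dy\sim L^2$, Jensen's inequality in $y$ completes the proof. ∎

**Remark D.1 (Ingster's bound).** Let $n=o(\sqrt m/\Delta^2)=o(\Delta^{-2-d/(2\alpha+d)})$. For uniform sampling, give all arms independent means $\pm D$. Given the counts, the likelihood ratio has second moment $\prod_i\cosh(D^2n_i)\le\exp(D^4\sum_in_i^2/2)$. Since $\mathbb E\sum_in_i^2\le n+n^2/m$, this tends to $1$ in probability. So no test achieves $a+b<1$. For a deterministic design, put means $\pm\sqrt2D$ on the less sampled half of the arms, where $n_i\le2n/m$, and argue in the same way.

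## E Height of a function in a Matérn ball

We use two standard facts. The RKHS of $k$ on $\mathcal X$ consists of the restrictions of functions in the Sobolev space $W_2^s(\mathbb R^d)$, with an equivalent norm [20, Chapter 10]. There is an extension operator from the cube to $\mathbb R^d$ that is bounded on $\mathcal L_2$ and on all Sobolev spaces of integer order [21, Chapter VI], and hence on $W_2^s$ by interpolation.

**Lemma E.1.** *There is a constant $C_0$, depending only on $k$, $d$ and $F$, such that (2.1) holds whenever $\|g\|_k\le2F$ and $\|g\|\ge\Delta$.*

*Proof.* Extend $g$ and split its Fourier integral at radius $R$. Cauchy–Schwarz gives $\|g\|_\infty\le C(R^{d/2}\|g\|+R^{-\alpha}F)$. The choice $R=\|g\|^{-1/s}$ yields $\|g\|_\infty\le C_0\|g\|^{\alpha/s}$. Therefore
$$\int\min\{g^2,H^2\}\ge\|g\|^2\min\Big\{1,\frac{H^2}{\|g\|_\infty^2}\Big\}\ge\min\big\{\|g\|^2,\ \Delta^{2\alpha/s}\|g\|^{d/s}\big\}\ge\Delta^2 .\qquad∎$$
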